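# Optimal queue regulation under real-time game theoretic coordination of mobility-on-demand systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately user queues can be regulated in the competitive mobility-on-demand model of Zhu and Frazzoli, when the companies must play instantaneous Nash equilibria and every decision has a ramp limit. Let there be $N$ companies and at most $n$ stations, and let the arrival rates vary at speed at most $\delta$. Normalize to one both the ramp limit and a bound on the ratio of marginal cost to curvature. If $n\delta<N$, the regulation error can be driven to zero. If $n$ and $n\delta/N$ exceed an absolute constant, the best error in the worst system is of order $\min\{n^2\delta^3/N^2,\,N\sqrt n\}$. A static feedback attains this order. The lower bound holds for every selection of approximate equilibria, even when all future arrivals are known. For two companies following the variational equilibrium, with $n$ large, the worst-case error is of order $n^2\delta^3$ for all $\delta\le n^{-1/2}$.

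## I. Introduction

A vehicle-sharing company has to move empty vehicles to offset the imbalance created by its users [2]. Zhu and Frazzoli [1] consider several companies that serve the same user queues. They ask for a coordinator that keeps the vehicles balanced, steers the companies to the instantaneous Nash equilibria, and brings every queue to its set-point. Their algorithm tracks a regularized equilibrium. Under a slow-variation condition, they bound its regulation error by a quantity of order $\sqrt\epsilon$, where $\epsilon$ is the regularization parameter, and they observe that slower arrivals permit a smaller $\epsilon$. In this paper, we find the best possible relation between the regulation error and the variation of the arrivals.

The question needs a restriction on the coordinator. If decisions could change arbitrarily fast, the companies could share the users equally and recompute their empty flows at every instant, with no error. We impose a ramp limit on each decision. The projected dynamics of [1] have such a limit built in.

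*Literature review.* Upper bounds for tracking time-varying equilibria and saddle points are given in [3], [4], [6]. They are expressed through the drift of the solution, or rely on its strong regularity. The paper [5] bounds this drift using the smallest singular value of the active constraints. Our bounds involve no such condition number. Lower bounds for time-varying optimization appear in [7], [8]. They concern classes of gradient-based algorithms, whereas ours restrict neither information nor computation. We know of no earlier lower bound on the regulation error in the model of [1].

Our work also draws on sensitivity analysis. Granot and Veinott [9] show that perturbations are not amplified in convex single-commodity flows, and Lemma 3.1 is a version of their result. Englert, Franke and Olbrich [10] show that amplification can be unbounded in routing with several commodities. Proposition 3.2 is an effect of that kind for competing fleets. Our controllers use the dual regularization of [1] and [12], and Lemma 3.2 rests on the firm nonexpansiveness of proximal maps [11].

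*Contributions.* Theorem 4.1 gives the worst-case regulation error under Nash play, up to absolute constants, for large networks and outside a constant-factor window around the threshold for exact regulation. With the other parameters fixed, this error vanishes as $n\to\infty$ if and only if $\delta=o(n^{-2/3})$. Theorem 4.2 treats the variational equilibrium, which is the one that the algorithm of [1] aims at. For two companies, its cubic law persists down to $\delta=0$.

High sensitivity at one operating point would not prove Theorem 4.1. A coordinator could avoid that point by shifting users between companies, or by letting different queues absorb the demand at different times. Our main construction is a network on which every path through the equilibria changes the total service slowly.

## II. Problem formulation

| Symbol | Meaning |
|---|---|
| $c_\kappa,\ Q_\kappa,\ \bar Q_\kappa$ | arrival rate, queue length and set-point at station $\kappa$ |
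| $\beta^{[i]}_\kappa$ | delivery rate of player $i$ |
| $x^{[i]}_{\kappa\kappa'}$ | empty flow of player $i$ above its minimum |
| $\delta,\ \nu$ | speed bounds for arrival rates and for decisions |
| $\Pi_J$ | coordinatewise projection onto the interval $J$ |

Norms without a subscript are Euclidean.

### A. Model

The stations form a connected undirected graph, and every edge gives two arcs. A fixed fraction $a_{\kappa\kappa'}$ of the users at $\kappa$ travels to the neighbor $\kappa'$. Player $i\in\{1,\dots,N\}$ chooses $z^{[i]}=(x^{[i]},\beta^{[i]})$ in the box
$$\beta^{[i]}_\kappa\in[a,b],\qquad x^{[i]}_{\kappa\kappa'}\in[0,\bar x_i],$$
where $0<a<b$. The empty flow of [1] is $a+x^{[i]}_{\kappa\kappa'}$, and the constant $a$ cancels between opposite arcs. A decision $(x,\beta)$ in the box is *balanced* if, for all $\kappa$,
$$\sum_{\kappa'}(x_{\kappa\kappa'}-x_{\kappa'\kappa})=s_\kappa(\beta)\triangleq\sum_{\kappa'}a_{\kappa'\kappa}\beta_{\kappa'}-\beta_\kappa .\tag{1}$$
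We call $s_\kappa$ the *surplus* of $\kappa$. The queue error $e\triangleq Q-\bar Q$ obeys
$$\dot e=c-u,\qquad u\triangleq\sum_i\beta^{[i]}.\tag{2}$$

The net cost of player $i$ is
$$f_i(z^{[i]})=\sum_{(\kappa,\kappa')}\mathcal C_i(x^{[i]}_{\kappa\kappa'})-\sum_\kappa\mathcal B_i(\beta^{[i]}_\kappa),$$
where $\mathcal C_i$ and $-\mathcal B_i$ are smooth and $\rho$-strongly convex on the relevant intervals. Given a command $\zeta$, each player minimizes $f_i$ subject to (1) and the shared constraint $u=\zeta$.

### B. Assumptions

We keep the standing assumptions of [1].

**Assumption 2.1.** Each $c_\kappa$ is $\delta$-Lipschitz in time, with $\delta>0$, and may rise or fall within $[c_{\min},c_{\max}]$, where $2Na\le c_{\min}<c_{\max}<Nb$.

**Assumption 2.2.** Each player can balance every $\beta$ with entries in $[a,b]$.

Let $x_i^*(\beta)$ be the cheapest flow with which player $i$ balances $\beta$, and let $\Phi_i(\beta)$ be its cost. Let $M$ bound the marginal profits and costs, in the sense that
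$$|\mathcal B_i'|\le M\ \text{ on }[a,b],\qquad|\Phi_i(\beta)-\Phi_i(\beta')|\le M\|\beta-\beta'\|_1 .$$
Such an $M$ exists by Lemma 3.1. We write $\Sigma(N,n,\ell)$ for the class of systems with $N$ players, at most $n$ stations, and $M/\rho\le\ell$.

### C. Our objective

The shared constraint prevents a player from changing $\beta^{[i]}$ unilaterally. Hence $z=(z^{[i]})_i$ is a Nash equilibrium for the command $u$ exactly when $x^{[i]}=x_i^*(\beta^{[i]})$ for all $i$. The *variational equilibrium* $z^*(u)$ is the one with a common multiplier for the shared constraint. It is the unique minimizer of $F\triangleq\sum_if_i$ over the balanced profiles that serve $u$.

**Definition 2.1.** A *play* is a trajectory $z(t)$ in the boxes whose coordinates are all $\nu$-Lipschitz. Its *regulation error* is
$$R\triangleq\limsup_{t\to\infty}\|e(t)\|_\infty .$$
It is *$\theta$-Nash* if $\limsup_t\|x^{[i]}(t)-x_i^*(\beta^{[i]}(t))\|_\infty\le\theta$ for all $i$. It is *$\theta$-variational* if $\limsup_t\|z(t)-z^*(u(t))\|_\infty\le\theta$.

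The objective of [1] includes $R=0$ and convergence to the set of Nash equilibria. By Lemma 3.1, the latter makes a play $0$-Nash, whatever controller generates the command. We seek the smallest $R$ compatible with Nash play.

**Remark 2.1.** The queue dynamics of [1] are modified at an empty queue. This does not affect our results when the set-points exceed the error bounds below. Under our controllers, $|e_\kappa|$ decreases whenever it exceeds the stated bound, so positive queues stay positive. Our lower bounds use only large times, at which all queues are positive if $R<\min_\kappa\bar Q_\kappa$. •

## III. Preliminaries

We first collect two sensitivity estimates, and then construct the two networks used for the lower bounds.

### A. Sensitivity analysis

**Lemma 3.1.** If every simple path has at most $D$ edges, then
$$\|x_i^*(\beta)-x_i^*(\beta')\|_\infty\le\|\beta-\beta'\|_1,\qquad|\Phi_i(\beta)-\Phi_i(\beta')|\le D\max_{[0,\bar x_i]}|\mathcal C_i'|\,\|\beta-\beta'\|_1 .$$

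*Proof.* Let $x,x'$ be the two optimal flows. Decompose $x'-x$ into simple paths and cycles that agree with it in sign on every arc [14]. Suppose that a cycle flow $y\neq0$ occurs. Then $x+y$ balances $\beta$ and $x'-y$ balances $\beta'$, both within the box. By convexity, their total cost is at most that of $x$ and $x'$, which contradicts the uniqueness of the optima.

So only paths occur. Their total value is $\frac12\|s(\beta)-s(\beta')\|_1\le\|\beta-\beta'\|_1$, and both bounds follow. ∎

### B. Regularized responses

We use one construction in two settings.

| Setting | $\mathcal Z$ | $G(z)$ | $Lz$ | $Pz$ | $J$ | $M'$ |
|---|---|---|---|---|---|---|
| player $i$ | balanced decisions | $\sum\mathcal C_i(x_{\kappa\kappa'})$ | $\beta$ | $x$ | $[a,b]$ | $M$ |
| joint | balanced profiles | $F(z)$ | $u$ | $z$ | $[Na,Nb]$ | $2M$ |

For $\epsilon>0$, define
$$z_\epsilon(y)\triangleq\arg\min_{z\in\mathcal Z}\Big\{G(z)+\frac1{2\epsilon}\|Lz-y\|^2\Big\}.$$
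The minimizer is unique. In the first setting we denote it by $z^{[i]}_\epsilon(y)$, and it satisfies $x=x_i^*(\beta)$. In the second setting it is the variational equilibrium for the rates that it serves.

**Lemma 3.2.** Let $z=z_\epsilon(y)$ and $z'=z_\epsilon(y')$. Then
$$\|L(z-z')\|\le\|y-y'\|,\qquad\|P(z-z')\|\le\frac{\|y-y'\|}{2\sqrt{\rho\epsilon}},\tag{3}$$
$$\Pi_J(y_\kappa-\epsilon M')\le(Lz)_\kappa\le\Pi_J(y_\kappa+\epsilon M').\tag{4}$$

*Proof.* The vector $L^T(y-Lz)/\epsilon$ is a subgradient at $z$ of $G$ restricted to $\mathcal Z$, and $G-\frac\rho2\|P\cdot\|^2$ is convex. Hence
$$\rho\epsilon\|P(z-z')\|^2+\|L(z-z')\|^2\le\|y-y'\|\,\|L(z-z')\|,$$
which gives (3).

Let $W(\hat u)=\min\{G(z):z\in\mathcal Z,\ Lz=\hat u\}$, for $\hat u$ with entries in $J$. This function is $M'$-Lipschitz for $\|\cdot\|_1$. In the first setting, $W=\Phi_i$. In the second, any change of $\hat u_\kappa$ can be divided among the players with a common sign, at a cost of at most $2M$ per unit.

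The point $\hat u=Lz$ minimizes $W(\hat u)+\|\hat u-y\|^2/(2\epsilon)$. If $\hat u_\kappa>\Pi_J(y_\kappa+\epsilon M')$, then $\hat u_\kappa>\min J$ and $\hat u_\kappa-y_\kappa>\epsilon M'$. A small decrease of $\hat u_\kappa$ would then lower the objective. The other inequality is symmetric. ∎

### C. A network on which all equilibria are slow

Fix integers $q\ge24$ and $m\ge3600q^2$.

*Stations.* There is a set of hubs $H=\{h_1,\dots,h_{4q}\}$, and there are layers $A_0,A_1,A_2,A_3$ of sizes $m,64m,16m,4m$. This makes at most $86m$ stations. We distinguish a *gate* $g\in A_1$ and distinct *relays* $w_1,\dots,w_{4q}\in A_2$.

*Edges.* Consecutive sets in the list $H,A_0,A_1,A_2,A_3$ are joined completely. In addition, $h_j$ is joined to $g$ and to $w_1,\dots,w_j$.

*Users.* Users travel from $A_3$ to $A_2$, from $A_2$ to $A_1$, from $A_1$ to $A_0$, from $A_0$ to $H$, and from $H$ to $A_0$. In each case the destination is uniform in the target set.

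*Players.* All players are identical, with
$$a=\frac{4q^2}m,\quad b=4a\le\frac1{225},\quad\bar x=1,\quad\mathcal C(x)=\frac{(x+4)^2}2,\quad\mathcal B(\beta)=\beta-\frac{\beta^2}2 .$$
We take $c_{\min}=2Na$ and $c_{\max}=3Na$.

A player with delivery rates $\beta$ brings users to each hub at the rate
$$\sigma(\beta)\triangleq\frac1{4q}\sum_{\kappa\in A_0}\beta_\kappa\in[q,4q].$$
The layers make a hub send its empty vehicles first to its relays, then to the gate, and only then back to $A_0$. Since $h_j$ has $j$ relays, the arcs into the gate fill in succession as $\sigma$ grows. The next result shows that this happens for *every* $\beta$.

**Proposition 3.1.** This system satisfies Assumption 2.2, with $\rho=1$ and $M=8$. For every $\beta$ with entries in $[a,b]$ and every $j$,
$$\sigma(\beta)\le j\ \Rightarrow\ x^*_{h_jg}(\beta)=0,\qquad\sigma(\beta)\ge j+2\ \Rightarrow\ x^*_{h_jg}(\beta)=1.\tag{5}$$

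*Proof.* The flow $x_{\kappa'\kappa}=a_{\kappa\kappa'}\beta_\kappa$ returns each vehicle along the edge it came by. It is feasible, so Assumption 2.2 holds. Its total value is at most $86mb=1376q^2$. On $[0,1]$ we have $4x\le\mathcal C(x)-\mathcal C(0)\le\frac92x$. Hence the optimal flow $x=x^*(\beta)$ satisfies
$$\|x\|_1\le1548q^2<m/2.\tag{6}$$

The constraints are polyhedral, so there are multipliers $p_\kappa$ for (1) such that
$$x_{\kappa\kappa'}=\Pi_{[0,1]}(p_{\kappa'}-p_\kappa-4).\tag{7}$$
Call a station *free* if no arc incident to it carries flow $1$. By (7), $p$ differs by less than $5$ between a free station and any neighbor.

**Claim 1:** All stations of $A_0$ and $A_3$ are free. Each of $A_1$ and $A_2$ contains a free station.

Two stations $\kappa,\kappa'\in A_0$ have the same neighbors and the same inflow of users. By (7), the net flow to a given neighbor is a nonincreasing function of the sender's multiplier. So the differences between the net flows from $\kappa$ and from $\kappa'$ have the same sign at all neighbors. They sum to $s_\kappa-s_{\kappa'}$, whose modulus is at most $b<1/2$.

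Thus, if one station of $A_0$ exchanged a flow $1$ with some neighbor, all of $A_0$ would exchange at least $1/2$ each with that neighbor. This contradicts (6). The same argument applies to $A_3$.

Finally, fewer than $m/2$ arcs carry flow $1$, and each touches at most one station of a given layer. This proves the second assertion.

**Claim 2:** After adding a constant to $p$,
$$-3\le p\le1\ \text{on }A_0,\qquad2\le p\le5\ \text{on }A_1,\qquad7\le p\le10\ \text{on }A_2 .$$

A station of $A_1$ or $A_2$ receives users at rate at most $b/4=a$, so its surplus is nonpositive. A station of $A_0$ has surplus at least $64a-b>0$. The layer $A_3$ has total deficit at least $4ma$. The hubs have positive surpluses, whose total is less than $mb=4ma$.

By flow decomposition, some path with positive flow therefore leads from a station $\kappa_0\in A_0$ to a station $\kappa_3\in A_3$. It has at least three arcs. Normalize $p_{\kappa_0}=0$, so that $p_{\kappa_3}\ge12$ by (7).

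Since $\kappa_3$ is free, $p\ge7$ on $A_2$. A free station of $A_2$ then gives $p\ge2$ on $A_1$, and a free station of $A_1$ gives $p\ge-3$ on $A_0$.

Since $\kappa_0$ is free, $p\le5$ on $H\cup A_1$. A free station of $A_1$ then gives $p\le10$ on $A_2$. Every station of $A_0$ sends positive flow to $H\cup A_1$, so $p\le1$ on $A_0$.

**Claim 3:** One can take $M=8$.

The vector with entries $p_\kappa-\sum_{\kappa'}a_{\kappa\kappa'}p_{\kappa'}$ is a subgradient of $\Phi$ at $\beta$. Every edge traveled by users either has an end in $A_0\cup A_3$ or joins $A_1$ to $A_2$. By Claims 1 and 2, the entries have modulus at most $8$. This holds for every $\beta$, and also $|\mathcal B'|\le1$.

**Claim 4:** The implications (5) hold.

Suppose $x_{h_jg}>0$. Then $p_{h_j}<p_g-4\le1$. By (7) and Claim 2, all $j$ arcs from $h_j$ to its relays carry flow $1$, and no flow enters $h_j$. Thus $\sigma>s_{h_j}>j$.

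Suppose $x_{h_jg}<1$. Then $p_{h_j}>p_g-5\ge-3$, so $h_j$ sends nothing to $A_0$. Thus $s_{h_j}<j+1$, and $\sigma=s_{h_j}+\beta_{h_j}<j+2$. ∎

### D. A network with a sensitive variational equilibrium

Fix an integer $m\ge12$ and a number $0<r\le1/400$, and put $\gamma=44r$. Each of two sides, $+$ and $-$, has a hub $h^\pm$ joined to leaves $v_1^\pm,\dots,v_m^\pm$. The *crossing* edges are $h^+h^-$ and the edges $v_j^+v_j^-$.

Half of the users at a leaf cross, and half go to their hub. A fraction $\gamma$ of the users at a hub cross, and the others go uniformly to its leaves. There are two players, with $[a,b]=[1,14]$, $\bar x_i=14$, $[c_{\min},c_{\max}]=[4,15]$, and
$$\mathcal C_1(x)=\tfrac12(x+1)^2,\qquad\mathcal C_2(x)=\tfrac12x^2,\qquad\mathcal B_i(\beta)=\chi_i\beta-\tfrac12\beta^2 .$$

The following table defines a balanced profile $z^\circ$, in which all other flows are zero.

| | $\beta$ at leaves | $\beta$ at hubs | flow from a hub to each of its leaves |
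|---|---|---|---|
| player 1 | $4$ | $12$ | $2-12(1-\gamma)/m\in[1,2]$ |
| player 2 | $1$ | $2$ | $\frac12-2(1-\gamma)/m\in[\frac13,\frac12]$ |

Let $u^\circ$ be the rates that it serves. Let $\pi_i$ be the value of $\mathcal C_i'$ at the flow in the last column, so that $0<\pi_1-\pi_2<3$. We set
$$\chi_1=25-(1-\gamma)(\pi_1-\pi_2),\qquad\chi_2=15 .$$
Returning each vehicle along its edge verifies Assumption 2.2. A simple path has at most $7$ edges, so Lemma 3.1 allows $M=105$, with $\rho=1$.

Define
$$S(u)\triangleq\tfrac12\sum_j(u_{v_j^+}-u_{v_j^-}),\qquad\omega(z)\triangleq\beta^{[1]}_{h^+}-\beta^{[1]}_{h^-}.$$
Player 1 avoids empty crossings by offsetting the imbalance $S$ through its deliveries at the hubs. Only a fraction $\gamma$ of those deliveries cross, so they must change a great deal.

**Proposition 3.2.** If $\|u-u^\circ\|\le r$ and $S(u)=\pm\gamma r$, then $\mp\omega(z^*(u))\ge r/2$.

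*Proof.* By symmetry, take $S(u)=\gamma r$. Let $X(z)$ be the total flow of player 1 on crossing arcs, plus the sum of $\beta^{[2]}_\kappa-1$ over the leaves. Summing (1) for player 1 over one side shows that every balanced $z$ serving $u$ satisfies
$$|S(u)+\gamma\omega(z)|\le X(z).\tag{8}$$

Put $p^{[i]}=0$ at the hubs and $p^{[i]}=\pi_i$ at the leaves. Consider
$$\mathcal L(z)=F(z)+\sum_{i,\kappa}p^{[i]}_\kappa\Big(\sum_{\kappa'}(x^{[i]}_{\kappa\kappa'}-x^{[i]}_{\kappa'\kappa})-s_\kappa(\beta^{[i]})\Big)-\langle\mu,\beta^{[1]}+\beta^{[2]}\rangle,$$
with $\mu$ chosen so that $\nabla_{\beta^{[1]}}\mathcal L(z^\circ)=0$. The other partial derivatives at $z^\circ$ are as follows.

- In $\beta^{[2]}$, they are $0$ at the hubs and $7-(\frac32-\gamma)(\pi_1-\pi_2)>1$ at the leaves.
- On arcs from a hub to a leaf they are $0$, and on the reverse arcs they are positive.
- On crossing arcs they are $1$ for player 1 and $0$ for player 2.

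The Hessian of $\mathcal L$ is the identity. Hence $\mathcal L(z)-\mathcal L(z^\circ)\ge X(z)$ on the boxes. If $X(z)=0$ and no flow goes from a leaf to a hub, this difference equals $\frac12\|z-z^\circ\|^2$.

We now construct a balanced profile $\hat z$ of the latter kind that serves $u$. Set $\hat\beta^{[2]}=1$ at the leaves, $\hat\beta^{[1]}_{h^+}=12-r$ and $\hat\beta^{[1]}_{h^-}=12$. The remaining delivery rates are determined by $u$. Each $\hat\beta^{[i]}$ is within distance $2r$ of its value at $z^\circ$.

Supply the deficit of every leaf from its hub. For each player, these flows change by at most $(\frac32+m^{-1/2})2r\le4r$ in norm. Player 1 is now balanced, since $S(\hat\beta^{[1]})+\gamma\omega(\hat z)=0$. Player 2 is balanced by adding a flow $\gamma|\hat\beta^{[2]}_{h^+}-\hat\beta^{[2]}_{h^-}|\le2r$ between the hubs. All box constraints hold, and
$$\|\hat z-z^\circ\|^2\le2(2r)^2+2(4r)^2+(2r)^2=44r^2 .$$

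On the balanced profiles serving $u$, the functions $\mathcal L$ and $F$ differ by a constant. Therefore
$$X(z^*(u))\le\mathcal L(\hat z)-\mathcal L(z^\circ)\le22r^2=\gamma r/2 .$$
The result follows from (8). ∎

## IV. Optimal real-time coordination

Throughout this section, let
$$d\triangleq\frac\delta{N\nu},\qquad\Lambda\triangleq\frac{N\ell^2}\nu\min\{n^2d^3,\sqrt n\}.$$

### A. Algorithm statement

Given $\eta>0$, the operator forms the signal
$$y=c+\Pi_{[-2\eta,2\eta]}\Big(\frac{\delta e}{3\eta}\Big).\tag{9}$$
The regularization keeps the decisions slow, at the price of a bias of at most $\eta$ in the service rates. The queue feedback in (9) compensates for this bias.

**Algorithm 1 (ramp-limited coordinators).**

(a) If $nd<1$, player $i$ uses $\beta^{[i]}=(c+\varsigma\tanh e)/N$ and $x^{[i]}=x_i^*(\beta^{[i]})$. Here $\tanh$ acts coordinatewise, and $\varsigma>0$ satisfies $n(\delta+\varsigma^2)\le N\nu$ and $\varsigma\le\min\{c_{\min}-Na,\,Nb-c_{\max}\}$.

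(b) If $d\le1/(2\sqrt n)$, player $i$ uses $z^{[i]}_\epsilon(y/N)$, with $\epsilon=nd^2/\rho$ and $\eta=N\epsilon M$.

(c) If $d>1/(2\sqrt n)$, player $i$ uses $z^{[i]}_\epsilon\big(\frac{a+b}2\mathbf 1+\frac{\nu e}{2N\ell\sqrt n}\big)$, with $\epsilon=1/(4\rho)$.

(d) To follow the variational equilibrium, the players use the joint response $z_\epsilon(y)$, with $\epsilon=n\delta^2/(\rho\nu^2)$ and $\eta=2\epsilon M$.

Each rule is a Lipschitz function of $(c,Q)$, so the closed loop is well posed. At every instant it produces an exact Nash equilibrium for the rates served, and in particular it balances the vehicles. Under (a)–(c), each player solves a problem involving only its own rebalancing cost.

### B. Performance and its limit under Nash play

**Theorem 4.1.** There are absolute constants $K,k>0$ such that the following hold.

(P1) Let $nd<1$. For every system in $\Sigma(N,n,\ell)$, all arrivals satisfying Assumption 2.1 and all initial queues, rule (a) generates a play with $R=0$.

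(P2) In the same setting, for any $d>0$, rule (b) or (c) generates a play with $R\le20\Lambda$.

(P3) Let $n\ge K$ and $nd\ge K$. There are a system in $\Sigma(N,n,\ell)$, with identical players and quadratic costs, and periodic arrivals satisfying Assumption 2.1, for which every $(\ell/40)$-Nash play has $R\ge k\Lambda$.

**Remark 4.1.** Part (P3) concerns all trajectories, so it covers centralized coordinators that know the future. It does not require the play to be balanced. It therefore applies to the estimates in the algorithm of [1], whose coordinates move no faster than the side lengths of the boxes. On the system of (P3), no choice of controller, predictor or regularization that respects the ramp limit can make those estimates $(\ell/40)$-Nash and achieve $R<k\Lambda$.

The constants are not optimized; the proof allows $K=2\cdot10^8$. The bound is a worst case over systems, and the system depends on $n$ and $d$. •

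*Proof.* The first three claims give the upper bounds, and the last two give the lower bound.

**Claim 1:** (P1) holds.

The choice of $\varsigma$ keeps $\beta^{[i]}$ in its box. We have $\dot e=-\varsigma\tanh e$, so $e\to0$. Moreover, $\|\dot\beta^{[i]}\|_1\le n(\delta+\varsigma^2)/N\le\nu$ almost everywhere. Lemma 3.1 gives the ramp limit for $x^{[i]}$.

**Claim 2:** Let $y$ be given by (9), and suppose that $\Pi_J(y_\kappa-\eta)\le u_\kappa\le\Pi_J(y_\kappa+\eta)$ for all $\kappa$, with $J=[Na,Nb]$. Then each $y_\kappa$ is $2\delta$-Lipschitz, and $R\le3\eta^2/\delta$.

Since $c_\kappa\in J$ and $|y_\kappa-c_\kappa|\le2\eta$, we have $|\dot e_\kappa|\le3\eta$. The first assertion follows from (9).

Fix $\varepsilon\in(0,1]$. Whenever $e_\kappa\ge(1+\varepsilon)3\eta^2/\delta$, we have $y_\kappa-\eta\ge c_\kappa+\varepsilon\eta$, and so
$$\dot e_\kappa\le-\min\{\varepsilon\eta,\ Nb-c_{\max}\}<0 .$$
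Negative errors are symmetric, with $c_{\min}-Na$ in place of $Nb-c_{\max}$. Letting $\varepsilon\to0$ proves the claim.

**Claim 3:** (P2) holds.

Under rule (b), summing (4) over the players gives the hypothesis of Claim 2. Thus $y/N$ has Euclidean speed at most $2\sqrt n\,d\nu\le\nu$. By (3), both $\beta^{[i]}$ and $x^{[i]}$ have speed at most $\nu$. Since $\eta\le Nnd^2\ell$ and $n^2d^3\le\sqrt n$,
$$R\le\frac{3\eta^2}\delta\le\frac{3N\ell^2}\nu n^2d^3=3\Lambda .$$

For rule (c), note that $\rho(b-a)\le\mathcal B_i'(a)-\mathcal B_i'(b)\le2M$. Hence $b-a\le2\ell$ and $|\dot e_\kappa|\le2N\ell$. The argument of $z^{[i]}_\epsilon$ therefore has speed at most $\nu$, and (3) gives the ramp limit.

Here $\epsilon M\le\ell/4$. So (4) gives $u_\kappa=Nb>c_{\max}$ whenever $e_\kappa\ge\frac52N\ell^2\sqrt n/\nu$, and negative errors are symmetric. As $n^2d^3>\sqrt n/8$, we obtain $R\le\frac52N\ell^2\sqrt n/\nu\le20\Lambda$.

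For (P3), the scaling in the Appendix lets us take $\ell=8$. We use the system of Section III-C with
$$m=\lfloor n/86\rfloor,\qquad q=\big\lfloor\min\{dm/96,\ \sqrt m/60\}\big\rfloor .$$
For $K=2\cdot10^8$ we have $q\ge24$. Fix a $\frac15$-Nash play, and extend $\sigma$ linearly to all vectors.

**Claim 4:** For all large $t$ and all $T>0$,
$$|\sigma(u(t+T))-\sigma(u(t))|\le N(3+6\nu T).$$

At large times, $\|x^{[i]}-x^*(\beta^{[i]})\|_\infty\le1/4$ for all $i$. Suppose that $\sigma(\beta^{[i]})$ differs by at least $3$ at two such times. Then, for some integer $j$, both $j$ and $j+2$ lie between the two values. By (5), $x^{[i]}_{h_jg}$ differs by at least $1/2$ at these times, so they are at least $1/(2\nu)$ apart.

Divide $[t,t+T]$ into $\lfloor2\nu T\rfloor+1$ equal intervals. On each, $\sigma(\beta^{[i]})$ changes by less than $3$. Summing over the intervals and the players proves the claim.

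**Claim 5:** (P3) holds.

Let $T=q/(48\nu)$. Let all arrival rates follow one triangular wave between $2Na$ and $3Na$, in which each rise and each fall lasts $2T$. Its slope has modulus $Na/(2T)=96N\nu q/m\le\delta$.

During a rise, $\sigma(c)$ increases by $Nq/2$ in time $T$. At large times, Claim 4 shows that $\sigma(u)$ changes by at most $N(3+q/8)\le Nq/4$ in time $T$. Apply Lemma 6.1(i) to $E=\sigma(e)$ on any sufficiently late rise. This gives $4\max|E|\ge TNq/4$ on that rise. Since $|E|\le\frac m{4q}\|e\|_\infty$,
$$R\ge\frac{TNq^2}{4m}=\frac{Nq^3}{192\,m\nu}.$$
Finally, $m\le n$, and $q$ is at least an absolute constant times $\min\{nd,\sqrt n\}$. Hence $R\ge k\Lambda$. ∎

### C. Performance and its limit under variational play

Part (P1) uses the freedom to choose the equal split. If the companies must follow the variational equilibrium, there is no range of $\delta$ in which exact regulation is possible for all systems in the class.

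**Theorem 4.2.** Let $K=2\cdot10^8$. There is an absolute constant $k'>0$ such that the following hold.

(P4) For every system in $\Sigma(N,n,\ell)$, all arrivals satisfying Assumption 2.1 and all initial queues, rule (d) generates a play with $z(t)=z^*(u(t))$ for all $t$ and $R\le12\,\ell^2n^2\delta^3/\nu^4$.

(P5) Let $n\ge K$, $0<\delta\le\nu/\sqrt n$ and $\theta=k'\ell\min\{1,n\delta/\nu\}$. There are a system in $\Sigma(2,n,\ell)$ with quadratic costs, and periodic arrivals satisfying Assumption 2.1, for which every $\theta$-variational play has $R\ge k'\ell^2n^2\delta^3/\nu^4$.

*Proof.*

**Claim 1:** (P4) holds.

By (4), Claim 2 of the preceding proof applies. Thus $y$ has speed at most $2\delta\sqrt n$, and (3) shows that $z$ has speed at most $\nu$. Also $R\le3\eta^2/\delta\le12\ell^2n^2\delta^3/\nu^4$.

**Claim 2:** Let $m\ge12$ and $m\delta\le\nu$, and put
$$r=\frac{m\delta}{2816\,\nu},\qquad T=\frac r{16\nu}.$$
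For the system of Section III-D, there are periodic arrivals satisfying Assumption 2.1 under which every $(r/10)$-variational play has $R\ge R_0\triangleq\delta T^2/8$.

Note that $m\delta T=176r^2=4\gamma r$. Let $\psi$ be the triangular wave with slopes $\pm\delta$ and extreme values $\pm2\delta T$. Set $c=u^\circ\pm\psi$ at the leaves $v_j^\pm$, and $c=u^\circ$ at the hubs. Then $S(c)=m\psi$, and
$$\|c-u^\circ\|\le\sqrt{2m}\cdot352r^2/m\le r/2 .$$
In particular, Assumption 2.1 holds.

Suppose that $R<R_0$. We consider only times so large that $\|e\|_\infty<R_0$ and $\|z-z^*(u)\|_\infty\le r/8$. Each $\dot e_\kappa$ is $3\nu$-Lipschitz, and there are at most $3m$ stations. Lemma 6.1(ii) gives
$$\|u-c\|^2\le3m\cdot12\nu R_0=\tfrac{99}2r^3\le r^2/4 .$$
Hence $\|u-u^\circ\|\le r$. Moreover, $E=S(e)$ satisfies
$$|E|<mR_0=\gamma rT/2.\tag{10}$$

Around every peak of $\psi$ there is an interval of length $2T$ on which $S(c)\ge4\gamma r$. If $S(u)\le\gamma r$ throughout this interval, then $E$ would grow by at least $6\gamma rT$, contrary to (10). So $S(u)$ exceeds $\gamma r$ near every peak. Likewise, it falls below $-\gamma r$ near every trough. Consequently, there is an interval $[t_1,t_2]$ on which $|S(u)|\le\gamma r$ and $S(u)$ passes from $-\gamma r$ to $\gamma r$.

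By Proposition 3.2, $\omega(z^*(u))$ changes by at least $r$ between $t_1$ and $t_2$. So $\omega(z)$ changes by at least $r/2$. Since $\omega(z)$ is $2\nu$-Lipschitz, $t_2-t_1\ge r/(4\nu)=4T$.

The corners of $\psi$ are $4T$ apart, so $[t_1,t_2]$ contains an interval of length $2T$ on which $\psi$ is affine. There, in time $T$, $S(c)$ changes by $4\gamma r$ in a fixed direction, while $S(u)$ changes by at most $2\gamma r$. Lemma 6.1(i) gives $4\max|E|\ge2\gamma rT$, contradicting (10).

**Claim 3:** (P5) holds.

Suppose first that $n\delta<2K\nu$. Apply Claim 2 with $m=\lfloor n/2\rfloor-1$ and with $\delta/K$ in place of $\delta$. Then $r$ and $R_0$ are at least absolute multiples of $n\delta/\nu$ and $n^2\delta^3/\nu^4$, respectively. This proves (P5) in this case for $\ell=105$, and scaling gives every $\ell$.

Suppose next that $n\delta\ge2K\nu$. Take the system of (P3) with $N=2$, for which $\Lambda=\ell^2n^2\delta^3/(4\nu^4)$. Its players are identical, so by uniqueness $z^*(u)$ splits $u$ equally. In a $\theta$-variational play, replace both delivery vectors by $u/2$. The result is a $\theta$-Nash play with the same queues. Thus (P3) gives the conclusion, provided $k'\le\min\{1/40,k/4\}$. ∎

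## V. Conclusions

Under a ramp limit, equilibrium play and exact queue regulation are compatible when $n\delta<N\nu$. In large networks, once $n\delta$ exceeds a constant multiple of $N\nu$, the optimal worst-case error is quadratic in the number of stations and cubic in the variation of the arrivals, until it saturates at order $N\ell^2\sqrt n/\nu$. Dual regularization with a suitable queue feedback attains this order. The lower bound uses a dense network, and we do not know the optimal dependence on $n$ for networks of bounded degree.

## VI. Appendix

### A. Scaling

Fix $\lambda>0$. Multiply $a$, $b$, $\bar x_i$, $c_{\min}$ and $c_{\max}$ by $\lambda$. Replace $\mathcal C_i$ and $\mathcal B_i$ by $\lambda^2\mathcal C_i(\cdot/\lambda)$ and $\lambda^2\mathcal B_i(\cdot/\lambda)$. Replace $c(t)$, $z(t)$ and $e(t)$ by $\lambda c(t/\lambda)$, $\lambda z(t/\lambda)$ and $\lambda^2e(t/\lambda)$.

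This is a bijection between the plays of the two systems. It preserves (1), (2), $\rho$, $\delta$ and $\nu$. It multiplies $M$ and $\theta$ by $\lambda$, and $R$ by $\lambda^2$. Each lower bound therefore needs a proof for only one value of $\ell$.

### B. An instrumental result

Part (ii) below is Landau's inequality [13].

**Lemma 6.1.** Let $E$ be a continuously differentiable real function.

(i) If $\dot E(t+T)-\dot E(t)\ge\Delta$ for all $t\in[t_0,t_0+T]$, or if the same holds for $-E$, then $4\max_{[t_0,t_0+2T]}|E|\ge T\Delta$.

(ii) If $|E|\le R_0$ and $\dot E$ is $\Gamma$-Lipschitz on $[t_0,\infty)$, then $|\dot E|^2\le4\Gamma R_0$ there.

*Proof.* For (i), use
$$E(t_0+2T)-2E(t_0+T)+E(t_0)=\int_{t_0}^{t_0+T}\big(\dot E(t+T)-\dot E(t)\big)\,dt .$$
For (ii), Taylor's formula gives $|\dot E(t)|\le2R_0/\tau+\Gamma\tau/2$ for every $\tau>0$. Minimize over $\tau$. ∎
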